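# A NEARLY EUCLIDEAN BANACH SPACE WITH NO NONTRIVIAL HYPERCIRCLE INEQUALITY IN ANY EQUIVALENT NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercircle inequality provides one element of a Hilbert space, computed from exact data, which estimates all linear functionals optimally. When other norms are used, either for the unknown or for the data error, the best estimator may depend on the functional. Any element consistent with the data is still optimal within the factor 2. We show that this factor cannot in general be lowered by passing to an equivalent norm, even in spaces that are nearly Euclidean. For every nondecreasing unbounded function $\omega\ge1$, we construct a superreflexive space whose $k$-dimensional subspaces are within distance $C\omega(k)$ of Euclidean space, and in which every closed bounded convex set with an interior point has affine sections arbitrarily close to any given finite-dimensional convex body. In every equivalent norm on this space, the worst-case loss of an estimator independent of the functional is exactly 2. We obtain a corresponding result for partially-corrupted data.

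*2020 Mathematics Subject Classification.* Primary 46B03; Secondary 41A65, 46B07, 52A21.

*Key words and phrases.* Hypercircle inequality, data error, renorming, affine section.

## 1. Introduction

A method for learning a function from data should return a function, and not only a separate prediction for each quantity of interest. For exact data in a Hilbert space, the hypercircle inequality shows that this requirement costs nothing. This paper concerns its cost for other norms.

Let $H$ be a real Hilbert space, let $x_1,\dots,x_n\in H$ be linearly independent, and put $Q(x)=(\langle x_j,x\rangle:1\le j\le n)$. The *hypercircle* determined by $d\in\mathbb R^n$ is
$$\mathcal H(d)=\{x:\|x\|\le1,\ Q(x)=d\}.$$
Suppose that it is nonempty, and let $x(d)$ be its element of least norm. The hypercircle inequality [6] may be stated as follows.

*For every $x_0\in H$, the number $\langle x(d),x_0\rangle$ is the midpoint of the uncertainty interval $\{\langle x,x_0\rangle:x\in\mathcal H(d)\}$.*

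Khompurngson and Micchelli [10] treated inaccurate data, and Khompurngson and Novaprateep [11] treated a mixture of accurate and inaccurate data. In [11] the indices are divided into two sets $I$ and $J$, an arbitrary norm $|||\cdot|||$ measures the error, and the hypercircle is replaced by the *partial hyperellipse*
$$\mathcal H(d|\mathbb E)=\{x:\|x\|\le1,\ Q(x)-d\in\mathbb E\},\qquad \mathbb E=\{e:e_I=0,\ |||e_J|||\le\varepsilon\}.$$
By [11, Theorem 2.9], each midpoint is still attained by a linear combination of the $x_j$. However, the coefficients now depend on $x_0$. A similar dependence occurs for exact data when $H$ is replaced by a Banach space and $Q$ consists of finitely many continuous linear functionals.

To measure this dependence, let $\mathcal H$ be a nonempty bounded convex subset of a Banach space $X$. For $f\in X^*$, let $m_+(f)$ and $m_-(f)$ be the supremum and infimum of $f$ on $\mathcal H$. We denote by $\kappa(\mathcal H)$ the infimum of those $\kappa\ge 1$ for which a single $\hat x\in X$ satisfies
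$$|f(\hat x)-f(x)|\le\kappa\,\frac{m_+(f)-m_-(f)}2\qquad(x\in\mathcal H,\ f\in X^*).\tag{1.1}$$
Every $\hat x\in\mathcal H$ satisfies (1.1) with $\kappa=2$. This is the familiar bound for interpolatory algorithms [17]. We say that a norm satisfies a *nontrivial hypercircle inequality* if the supremum of $\kappa(\mathcal H(d))$ over all its nonempty hypercircles is less than 2. Unlike the Chebyshev center problem studied in [5], where one loss is fixed, (1.1) concerns all functionals at once.

The supremum is 1 for Hilbert spaces, and it is less than 2 for $L^p$, $1<p<\infty$ (see the Example in Section 3). Uniform convexity of a given norm says little about the shape of very small sections of its ball. The natural question is therefore whether a uniformly convex space has an *equivalent* norm with a nontrivial hypercircle inequality. We show that the answer is negative, and that it remains negative when the Euclidean distances of the finite-dimensional subspaces grow as slowly as we please. Call $\omega:\mathbb N\to[1,\infty)$ a *growth function* if it is nondecreasing and unbounded. Our result is the following, where $C$ is an absolute constant.

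*For every growth function $\omega$ there is a separable superreflexive space whose $k$-dimensional subspaces are within Banach–Mazur distance $C\omega(k)$ of Euclidean space, and in which the unit ball of every equivalent norm has affine sections arbitrarily close to every finite-dimensional convex body. None of these norms satisfies a nontrivial hypercircle inequality.*

The requirement that $\omega$ be unbounded cannot be dropped, since otherwise the space is isomorphic to a Hilbert space.

By Dvoretzky's theorem [2], almost ellipsoidal sections survive every renorming of an infinite-dimensional space. In $c_0$ all shapes survive, by the blocking argument of James [7], but that argument starts from uniformly isomorphic copies of $\ell_\infty^n$. Our space has no such copies, and its sections are found close to the boundary of the ball.

The closest construction known to us is in the recent preprint [1]. There, norms on the scalar functions on graphs of bounded degree and large girth produce a superreflexive space whose sphere does not embed uniformly into Hilbert space. We take the use of such graphs for building norms from [1], but use none of its results. Our changes of root in a tree follow the idea behind the uniformly bounded representations of Pytlik and Szwarc [16]. We also use a variant of James's tree norm [9], and weighted decompositions of the kind that define approximation spaces [14].

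Section 2 contains the construction, and its main result is Theorem 2.6. In Section 3 we apply it to exact and to partially-corrupted data. Section 4 is a conclusion.

## 2. Affine sections in nearly Euclidean spaces

All spaces are real unless stated otherwise. The letter $C$ denotes absolute constants, which may change from line to line.

For a normed space $X$, let $h_X(N)$ be the least $h$ such that
$$\sum_{i=1}^N\Big\|\sum_{j=1}^Na_{ij}z_j\Big\|^2\le h^2\sum_{j=1}^N\|z_j\|^2$$
for all $z_j\in X$ and all contractions $(a_{ij})$ of the Euclidean space $\mathbb R^N$. This quantity is nondecreasing in $N$. An upper bound for it passes to subspaces, $\ell^2$-sums and vector-valued $L^2$ spaces. We need two classical theorems.

**Theorem (LP)** [13], [15, Chapter 2]. *The Banach–Mazur distance from a Banach space $X$ to a Hilbert space equals $\sup_Nh_X(N)$.*

**Theorem (J)** [8]. *If $X$ is not superreflexive, then for every $N$ there are $z_1,\dots,z_N$ and $f_1,\dots,f_N$ in the unit balls of $X$ and $X^*$ such that $f_i(z_j)=1/2$ for $i\le j$ and $f_i(z_j)=0$ for $i>j$.*

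The following consequences are known. We include the short proofs.

**Lemma 2.1.** *Every $k$-dimensional subspace of a Banach space $X$ is within distance $h_X(k^2+1)$ of Euclidean space. If $h_X(N)=o(\log N)$, then $X$ is superreflexive.*

*Proof.* A finite family $(y_i)$ is the image of $(z_j)$ under a contraction matrix if and only if $\sum y_i\otimes y_i\le\sum z_j\otimes z_j$ as quadratic forms on the dual. In dimension $k$, Carathéodory's theorem for cones replaces any family $(z_j)$ by one with at most $k^2+1$ members, without changing $\sum z_j\otimes z_j$ or $\sum\|z_j\|^2$. Applying this to both families, we obtain the first assertion from Theorem (LP).

For the second, let $a_{ij}=1/(\pi(j-i))$ for $i\ne j$, and $a_{ii}=0$. This is a contraction by Hilbert's inequality. If $X$ is not superreflexive, Theorem (J) gives
$$Nh_X(N)\ge\sum_if_i\Big(\sum_ja_{ij}z_j\Big)=\frac1{2\pi}\sum_{i<j}\frac1{j-i},$$
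and the last sum has order $N\log N$. □

The construction is based on one finite configuration. For $n\ge3$ and $0<b\le1/20$, let $P=P(n,b)\subset\mathbb R\times\mathbb R^n$ consist of the vectors
$$p_\sigma=(1,\sigma),\quad\sigma\in\{-1,1\}^n,\qquad\qquad p_i=(1-b,2e_i),\quad1\le i\le n,$$
where the $e_i$ are the coordinate vectors. If a norm equals 1 on $P$, then the section of its ball by $\{1\}\times\mathbb R^n$ contains the cube and excludes the points $3e_i$. Our first step is to place $P$ in a single orbit of the isometry group of a nearly Euclidean space.

**Theorem 2.2.** *Let $\omega$ be a growth function and $n\ge3$. There are $b\in(0,1/20]$, a Banach space $Y$ with $h_Y\le C\omega$, a linear map $\iota:\mathbb R^{1+n}\to Y$, a unit vector $y_0\in Y$, and surjective linear isometries $g_p$ of $Y$ such that*
$$g_py_0=\iota(p)\qquad(p\in P(n,b)).$$

*Proof.* Choose, in this order, $N_0\ge2$, $r\in(2,4]$ and $b\in(0,1/20]$ so that
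$$\omega(N_0)\ge\sqrt{n+1},\qquad N_0^{1-2/r}\le2,\qquad b^{r/2}\le\beta:=b/n.$$

*Step 1. Estimates for the configuration.* Let $\pi(t,c)=c$ be the projection of $\mathbb R\times\mathbb R^n$ onto $\mathbb R^n$. Define linear functionals by
$$\varphi_{p_\sigma}(t,c)=(1-b)t+\beta\sum_i\sigma_ic_i,\qquad\varphi_{p_i}(t,c)=\frac{1-6b}{1-b}\,t+3bc_i.$$
Then $\varphi_p(p)=1$ for all $p\in P$.

Let $p\ne p'$ belong to $P$. If both are cube vertices, let $\tau=\tau(p,p')$ be $\beta$ times their Hamming distance. Otherwise let $\tau=b$. In both cases $0<\tau\le b$. Put
$$I(p,p')=\{i:p_i\in\{p,p'\}\},\qquad E_{p,p'}(c)=\beta\sum_{i=1}^nc_i^2+b\sum_{i\in I(p,p')}c_i^2.$$
We claim that
$$0\le\varphi_{p'}(p)\le1-\tau,\tag{2.1}$$
$$\varphi_{p'}(h)^2\le C\tau E_{p,p'}(\pi h)\qquad(h\in\ker\varphi_p),\tag{2.2}$$
$$E_{p,p'}\big(\pi p-\varphi_{p'}(p)\pi p'\big)\le C\tau,\qquad E_{p,p'}(\pi p')\le1.\tag{2.3}$$

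For two cube vertices, $\varphi_{p'}(p)=1-2\tau$. The other possible values are
$$(1-b)^2\pm2\beta,\qquad1-6b,\qquad1-\frac{5b}{1-b}\pm3b.$$
This gives (2.1).

Let $h=(t,c)\in\ker\varphi_p$. For two cube vertices, $\varphi_{p'}(h)=\beta\sum(\sigma'_i-\sigma_i)c_i$, whose square is at most $4\tau\beta\sum c_i^2$. In the other cases we eliminate $t$ using $\varphi_p(h)=0$. The coefficients of $t$ in all the functionals lie in $[1/2,1]$, and
$$\Big(\beta\sum\sigma_ic_i\Big)^2\le b\cdot\beta\sum c_i^2,\qquad(3bc_i)^2=9b\cdot bc_i^2.$$
This gives (2.2).

For two cube vertices, the first vector in (2.3) is $\sigma-\sigma'+2\tau\sigma'$, and its value under $E_{p,p'}$ is at most $8\tau+8b\tau^2$. The remaining assertions in (2.3) follow from $E_{p,p'}(c)\le3b\|c\|_\infty^2$.

*Step 2. A tree of configurations.* Take a tree whose edges are labelled by $P$, with exactly one edge of each label at every vertex. Call the vertices in one class of its bipartition *points*, and those in the other class *cells*. Form the algebraic direct sum of a line $\mathbb Ru$ for each point $u$ and a copy of $\mathbb R^{1+n}$ for each cell. Whenever $u$ is joined to a cell $\alpha$ by an edge labelled $p$, identify $u$ with the vector $p$ in the copy belonging to $\alpha$. Let $W$ be the resulting quotient space, and let $\iota_\alpha:\mathbb R^{1+n}\to W$ be the natural maps.

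Fix a point $\rho$ as root, and let $p(\alpha,\rho)$ be the label of the edge leading from $\alpha$ towards $\rho$. When $W$ is built outwards from $\rho$, each new cell is attached along the single line $\mathbb Rp(\alpha,\rho)$, and each new point is identified with a vector of its parent cell. Hence every $z\in W$ has a unique finite expansion
$$z=m\rho+\sum_\alpha\iota_\alpha(h_\alpha),\qquad m\in\mathbb R,\quad h_\alpha\in\ker\varphi_{p(\alpha,\rho)}.\tag{2.4}$$
The vector $h_\alpha$ is determined by $c_\alpha=\pi h_\alpha$. Write $c=(c_{\alpha,i})$.

To a path $\gamma$ between two points we associate a set $A(\gamma)$ of coordinates. It consists of the pairs $(\alpha,i)$ such that $\alpha$ is a cell on $\gamma$ and $i\in I(p,p')$, where $p,p'$ label the two edges of $\gamma$ at $\alpha$. A set of coordinates is *admissible* if it is contained in some $A(\gamma)$. For a finitely supported array $f\ge0$, put
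$$G(f)=\sup\Big(\sum_l\Big(b\sum_{A_l}f\Big)^{r/2}\Big)^{2/r},$$
where the supremum is over finite families of disjoint admissible sets $A_l$. Clearly $G(f)\le b\sum f$. With squares taken coordinatewise, define a norm on $W$ by
$$\|z\|_\rho^2=m^2+\beta\sum c_{\alpha,i}^2+G(c^2).$$

*Step 3. The norm $\|\cdot\|_\rho$ is nearly Euclidean.* The function $G$ is monotone and subadditive. It also satisfies
$$G(f+f')^{r/2}\ge G(f)^{r/2}+G(f')^{r/2}.\tag{2.5}$$
Indeed, take a disjoint admissible family for $f$ and another for $f'$. Assign each coordinate in the support of $f+f'$ to the first family with probability $f/(f+f')$, and otherwise to the second, and delete it from the family to which it is not assigned. Delete all coordinates outside this support. The resulting sets are disjoint and admissible. The expected sum of $f+f'$ over each of them equals the sum of $f$, respectively $f'$, over the original set. Jensen's inequality gives (2.5).

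Suppose that the arrays $\tilde c^{\,1},\dots,\tilde c^{\,N}$ are the image of $c^1,\dots,c^N$ under a contraction matrix, with $N\le N_0$. Then $\sum_i(\tilde c^{\,i})^2\le\sum_j(c^j)^2$ coordinatewise. By Hölder's inequality and (2.5),
$$\sum_iG\big((\tilde c^{\,i})^2\big)\le N^{1-2/r}G\Big(\sum_i(\tilde c^{\,i})^2\Big)\le2\sum_jG\big((c^j)^2\big).$$
Thus the constant $h(N)$ of $\|\cdot\|_\rho$ is at most $\sqrt2$ for $N\le N_0$. For all $N$ it is at most $\sqrt{n+1}$, because $G(c^2)\le n\beta\sum c_{\alpha,i}^2$. Therefore it is always at most $\sqrt2\,\omega(N)$.

*Step 4. Change of root.* We show that
$$\|z\|_{\rho'}\le C\|z\|_\rho\tag{2.6}$$
for all points $\rho,\rho'$. Assume that $\|z\|_\rho=1$. Let $\alpha_1,\dots,\alpha_l$ be the cells on the path $\gamma$ from $\rho$ to $\rho'$. Put $p^k=p(\alpha_k,\rho)$ and $\bar p^k=p(\alpha_k,\rho')$, and let $\tau_k,E_k$ correspond to this pair. Abbreviate $h_{\alpha_k}$ to $h_k$, and define
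$$\mu_k=\varphi_{\bar p^k}(h_k),\qquad m_0=m,\qquad m_k=\varphi_{\bar p^k}(p^k)m_{k-1}+\mu_k.$$
Then $h_k'=h_k+m_{k-1}p^k-m_k\bar p^k$ belongs to $\ker\varphi_{\bar p^k}$. By telescoping, the expansion of $z$ at $\rho'$ is obtained from (2.4) by replacing $m\rho$ by $m_l\rho'$ and each $h_k$ by $h_k'$. The cells off $\gamma$ are unaffected.

By (2.2) and the admissibility of $A(\gamma)$,
$$\sum_k\mu_k^2/\tau_k\le C\sum_kE_k(\pi h_k)\le C.$$
By (2.1) and convexity, $m_k^2\le(1-\tau_k)m_{k-1}^2+\mu_k^2/\tau_k$. Summation gives
$$\max_km_k^2+\sum_k\tau_km_{k-1}^2+\sum_k\mu_k^2\le C.$$
The array $c$ changes by the array $w$, supported on the cells of $\gamma$, with
$$w_{\alpha_k}=m_{k-1}\big(\pi p^k-\varphi_{\bar p^k}(p^k)\pi\bar p^k\big)-\mu_k\pi\bar p^k.$$
It follows from (2.3) that
$$\|w\|_\infty\le C,\qquad\beta\sum w_{\alpha,i}^2+b\sum_{A(\gamma)}w_{\alpha,i}^2\le C.\tag{2.7}$$

It remains to bound $G(w^2)$. Write $w=w'+w''$, where $w'$ is the restriction of $w$ to $A(\gamma)$. By (2.7), $G(w'^2)\le C$. Any other path meets $\gamma$ in a subpath, if at all, and the two paths use the same edges at every interior vertex of that subpath. Consequently an admissible set contains at most four coordinates of the support of $w''$. Since $r\le4$ and $b^{r/2}\le\beta$, we obtain
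$$G(w''^2)^{r/2}\le16\,b^{r/2}\sum|w_{\alpha,i}|^r\le16\,\|w\|_\infty^{r-2}\,\beta\sum w_{\alpha,i}^2\le C.$$
This proves (2.6).

Finally, let $Y$ be the completion of $W$ under the norm $\sup_\rho\|\cdot\|_\rho$. Steps 3 and 4 give $h_Y\le C\omega$. The automorphisms of the tree which preserve the labels and the bipartition act on $W$ and permute the norms $\|\cdot\|_\rho$. They therefore induce isometries of $Y$, and they are transitive on points. Take a point as $y_0$ and any $\iota_\alpha$ as $\iota$, and divide both by the norm of that point. □

The isometries of $Y$ need not preserve an equivalent norm. To obtain a conclusion that holds for all equivalent norms, we join many copies of $Y$ along a graph.

A *connection* on a graph with vertex set $V$ assigns to each ordered pair of adjacent vertices a surjective linear isometry $U_{vw}$ of $Y$, with $U_{wv}=U_{vw}^{-1}$. Composing these maps transports vectors along paths. We write $y1_v\in Y^V$ for the function equal to $y$ at $v$ and to zero elsewhere.

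**Theorem 2.3.** *For every growth function $\omega$, integer $\Delta\ge2$ and $\delta>0$, there is $g$ with the following property. Let $Y$ be a Banach space, and let $\Gamma$ be a finite graph with a connection, with all degrees in $[2,\Delta]$ and girth greater than $g$. Then $Z=Y^V$ has a norm such that $h_Z\le C\omega h_Y$ and*
$$C^{-1}\|y\|\le\|y1_v\|\le C\|y\|,\qquad\|y1_w-(U_{vw}y)1_v\|\le\delta\|y\|$$
*for all $y\in Y$ and all adjacent $v,w$.*

*Proof.* We complexify $Y$ with the norm $\big(\pi^{-1}\int_0^{2\pi}\|\operatorname{Re}(e^{i\theta}y)\|^2d\theta\big)^{1/2}$. This extends the given norm, dominates $\|\operatorname{Re}y\|$, and has the same constants $h_Y(N)$ for real matrices. The connection extends isometrically. For functions on $V$, the symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the $\ell^1$ and $\ell^2$ sums of the norms of the values.

*Step 1. Parameters.* Let $R\ge1$ be a large number, depending only on $\delta$, to be fixed in Step 3. For $s\ge0$ put
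$$q=q(s)=e^{-\zeta},\qquad\zeta=\frac{1+se^{3\pi i/8}}R,\qquad t=t(s)=1-|q|.$$
Since $|1-e^{-\zeta}|\le(|\zeta|/\operatorname{Re}\zeta)(1-e^{-\operatorname{Re}\zeta})$, we have
$$|q|\le e^{-1/R},\qquad\frac1{2R}\le t\le\frac{1+s}R,\qquad|1-q|\le3t.\tag{2.8}$$
In the formula $e^{-u^2}=\pi^{-1/2}\operatorname{Re}\int_0^\infty e^{-x^2/4-iux}\,dx$, valid for $u\ge0$, rotate the ray of integration through the angle $-\pi/8$. This gives, for integers $j\ge0$,
$$\psi(j):=e^{-j/R-j^2/R^2}=\operatorname{Re}\int_0^\infty q(s)^j\chi(s)\,ds,\tag{2.9}$$
where $\chi(s)=\pi^{-1/2}e^{-i\pi/8}\exp(-s^2e^{-i\pi/4}/4)$. The measure $d\mu=|\chi|\,ds$ does not depend on $R$. It has total mass $2^{1/4}$ and a finite first moment.

Put $c_0=1/(8\Delta R)$ and $A=\sum_{j\ge0}\Delta^j\psi(j)<\infty$. Choose $m\ge1$ with $2^mc_0\ge A$. For $j\ge0$, let $N_j$ be the largest $N$ with $\omega(N)<2^{j+1}$, or 1 if there is none. Define
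$$M_0=2,\qquad M_{k+1}=N_kM_k,\qquad M=M_m.$$
Finally, choose an integer $D\ge1$ with
$$16\Delta R^2\sqrt M\,e^{-D/R}\le1,\tag{2.10}$$
and put $g=M(4D+1)$.

*Step 2. Norms for functions of small support.* For $S\subset V$ with $|S|\le M$, let $\Gamma_S$ be the union of all paths of length at most $D$ starting in $S$. This subgraph is a forest. Indeed, a shortest cycle in $\Gamma_S$ would be isometrically embedded in $\Gamma_S$. At most $4D+1$ of its vertices would be within $\Gamma_S$-distance $D$ of any one element of $S$, so its length would be at most $g$.

A *rooting* $\rho$ of $S$ is a choice, in every component of $\Gamma_S$, of a root at distance $D$ from $S$. A vertex at distance less than $D$ from $S$ has all its edges in $\Gamma_S$. Since all degrees are at least 2, every leaf can serve as a root, so rootings exist.

Let $z$ be supported in $S$. Within each component we identify the copies of $Y$ by transport. For $u\in\Gamma_S$, put
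$$Fz(u)=\sum_wq^{\operatorname{dist}(w,u)}z(w).$$
The sum is over those $w$ whose path to the root contains $u$, and distance is measured in the forest. Let $F'z(u)$ be the same sum restricted to $\operatorname{dist}(w,u)\le D$. Define
$$\|z\|_\rho^2=\int_0^\infty t\,\|F'z\|_2^2\,d\mu(s),\qquad\|z\|_S=\max_\rho\|z\|_\rho.$$

These norms have the monotonicity property
$$\|z\|_{S'}\le\|z\|_S\qquad(\operatorname{supp}z\subset S\subset S',\ |S'|\le M).\tag{2.11}$$
To see this, fix a rooting of $S'$. In each component of $\Gamma_S$, select the vertex nearest to the root of the containing component of $\Gamma_{S'}$. The selected vertex is at distance $D$ from $S$. Otherwise it would not be that root, and its next edge towards the root would belong to $\Gamma_S$. We have obtained a rooting of $S$ for which the first $D$ steps from every element of $S$ are unchanged. Hence $F'z$ is unchanged, and (2.11) follows.

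*Step 3. Estimates for these norms.* Fix $s$ and a rooting, and consider the restriction of $z$ to one component. Put $a=\sqrt t\,\|Fz\|_2$. We have $z(u)=Fz(u)-q\sum_wFz(w)$, where the sum is over the children of $u$. Therefore
$$\|z\|_2\le2\Delta\|Fz\|_2\le4\Delta Ra.$$
By (2.10) and $\|z\|_1\le\sqrt M\|z\|_2$,
$$|q|^D\|z\|_1\le\frac a{4R}.\tag{2.12}$$
Since $\|Fz-F'z\|_2\le t^{-1}|q|^D\|z\|_1\le a/2$, it follows that
$$\tfrac12a\le\sqrt t\,\|F'z\|_2\le\tfrac32a.\tag{2.13}$$

Now move the root along a path $u_0,\dots,u_l$ to an arbitrary vertex $u_l$ of the component. The values of $Fz$ off this path do not change. Let $B_k$ and $B_k'$ be the old and new values at $u_k$, and put $B_{l+1}=0$. The contribution of $u_k$ together with its side branches is $B_k-qB_{k+1}$. Thus
$$B_k'=\sum_{i=0}^kq^{k-i}(B_i-qB_{i+1})=q^kB_0+(1-q^2)\sum_{i=1}^kq^{k-i}B_i-qB_{k+1}.$$
Here $\|B_0\|\le a$ by (2.12), and $|1-q^2|\le6t$ by (2.8). Young's inequality shows that the new value of $a$ is at most $9a$. The Cauchy–Schwarz inequality gives
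$$\Big\|\sum_wq^{\operatorname{dist}(w,u_l)}z(w)\Big\|=\|B_l'\|\le7a.\tag{2.14}$$
Using (2.13), summing the squares over the components and integrating, we obtain for every rooting $\rho$ of $S$
$$c_0\|z\|_2\le\|z\|_\rho\le\|z\|_S\le27\|z\|_\rho.\tag{2.15}$$

For $v\in V$, define a linear map $T_v:Y^V\to Y$ by
$$T_vz=\sum_{\operatorname{dist}_\Gamma(v,w)\le D}\psi\big(\operatorname{dist}_\Gamma(v,w)\big)\,z(w),$$
where $z(w)$ is transported to $v$ along the unique shortest path. Then
$$T_v(y1_v)=y,\qquad\|T_vz\|\le A\|z\|_2,\qquad\|T_vz\|\le C\|z\|_S\quad(\operatorname{supp}z\subset S).\tag{2.16}$$
Only the last inequality needs proof. If $v\notin\Gamma_S$, then $T_vz=0$. Otherwise all the contributing paths lie in the component of $v$. Apply (2.14) with $u_l=v$, and use (2.12) to remove the terms at distance greater than $D$. The remaining sum has norm at most $8a$. Integration by means of (2.9), together with (2.13), gives the claim.

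For every rooting of $\{v\}$, the bound $t\sum_j|q|^{2j}\le1$ gives $\|y1_v\|_\rho\le C\|y\|$. Next let $z=y1_w-(U_{vw}y)1_v$ and $S=\{v,w\}$. For any rooting, one of $v,w$ is the parent of the other. The norms of the successive values of $Fz$ are $\|y\|$ and $|q|^{j-1}|1-q|\,\|y\|$, $j\ge1$. Hence $a^2\le10t\|y\|^2$. By (2.8) and (2.13), $\|z\|_S\le CR^{-1/2}\|y\|$. We fix $R$ so large that
$$\|y1_v\|_{\{v\}}\le C\|y\|,\qquad\|y1_w-(U_{vw}y)1_v\|_{\{v,w\}}\le\delta\|y\|.\tag{2.17}$$

*Step 4. A norm for all functions.* For $0\le k<m$, put
$$\nu_k(z)=\min\{\|z\|_S:\operatorname{supp}z\subset S,\ |S|\le M_k\},$$
with the value $+\infty$ if there is no such $S$. For $k\ge m$, put $\nu_k(z)=c_0\|z\|_2$. Define
$$\nu(z)^2=\inf\Big\{\sum_k4^k\nu_k(z_k)^2:z=\sum_kz_k\Big\},$$
where the sums are finite. The function $\nu$ is finite and absolutely homogeneous, and $c_0\|z\|_2\le2\nu(z)$ by (2.15). The norm of $Z$ is defined to be the Minkowski functional of the convex hull of $\{\nu\le1\}$.

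Since $\|z\|\le\nu(z)\le\nu_0(z)$, the two upper estimates in the theorem follow from (2.17). For any decomposition $z=\sum z_k$, (2.16) and the choice of $m$ give
$$\|T_vz\|\le C\sum_{k<m}\nu_k(z_k)+2^m\sum_{k\ge m}\nu_k(z_k)\le C\Big(\sum_k4^k\nu_k(z_k)^2\Big)^{1/2}.$$
Thus $\|T_vz\|\le C\|z\|$, which proves the lower estimate for $\|y1_v\|$.

It remains to estimate $h_Z(N)$. Choose $j$ with $2^j\le\omega(N)<2^{j+1}$. Then $N\le N_j$, and hence $NM_k\le M_{k+j+1}$ for all $k$. If $\tilde z^1,\dots,\tilde z^N$ is the image of $z^1,\dots,z^N$ under a contraction matrix, then
$$\sum_i\nu_{k+j+1}(\tilde z^i)^2\le27^2h_Y(N)^2\sum_i\nu_k(z^i)^2.\tag{2.18}$$
For $k+j+1\ge m$, this follows from $c_0\|\cdot\|_2\le\nu_k$. For $k+j+1<m$, assume that the right side is finite, and let $S$ be the union of sets attaining the values $\nu_k(z^i)$. Each norm $\|\cdot\|_\rho$ is induced by a linear map into a vector-valued $L^2$ space, so it satisfies the matrix inequality with constant $h_Y(N)$. Now (2.15) and (2.11) give (2.18).

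Apply (2.18) to each level of decompositions of the $z^i$, and move that level from $k$ to $k+j+1$. We obtain
$$\sum_i\nu(\tilde z^i)^2\le4^{j+1}27^2h_Y(N)^2\sum_i\nu(z^i)^2.$$
This inequality passes to the norm. Indeed, if $\|z^i\|<t_i$, then $z^i$ is the mean of a finitely valued random vector on which $\nu\le t_i$. Apply the inequality to these random vectors and use Jensen's inequality. Thus $h_Z(N)\le54\,\omega(N)h_Y(N)$. □

We apply Theorem 2.3 to the incidence graph of a hypergraph, by means of the following result.

**Theorem (EL)** [4], [12]. *For all integers $k,K\ge2$ there is $\Delta_0$ with the following property. For every $g$ there is a finite $k$-uniform hypergraph, of maximum degree at most $\Delta_0$ and girth greater than $g$, in which every coloring of the vertices with $K$ colors has a monochromatic edge.*

A minimal subhypergraph with this coloring property has minimum degree at least 2, since a vertex of smaller degree could be colored last. We shall always pass to such a subhypergraph.

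**Theorem 2.4.** *Let $\omega$ be a growth function, $n\ge3$ and $L\ge1$. There is a finite-dimensional normed space $Z(n,L)$ with $h_{Z(n,L)}\le C\omega^2$ and the following property. For every sublinear function $\gamma$ on $Z(n,L)$ satisfying*
$$L^{-1}\|z\|\le\gamma(z)\le L\|z\|,\tag{2.19}$$
*there is an affine map $\Phi:\mathbb R^n\to Z(n,L)$ such that*
$$\gamma(\Phi(c))<1\quad(\|c\|_\infty\le1),\qquad\gamma(\Phi(3e_i))>1\quad(1\le i\le n).\tag{2.20}$$

*Proof.* Take $b,Y,\iota,y_0$ and $g_p$ from Theorem 2.2. Let $K$ be a large integer, depending on $b$ and $L$. Obtain $\Delta_0$ from Theorem (EL) with $k=|P|$. Then obtain $g$ from Theorem 2.3 with $\Delta=\max(\Delta_0,|P|)$ and $\delta=1/K$.

Choose a hypergraph as in Theorem (EL). Its incidence graph $\Gamma$ has degrees in $[2,\Delta]$ and girth greater than $g$. For each hyperedge $\alpha$, fix a bijection $p\mapsto\alpha(p)$ from $P$ onto $\alpha$, and define a connection by $U_{\alpha,\alpha(p)}=g_p$. With the norm of Theorem 2.3, put
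$$z_v=y_01_v,\qquad J_\alpha x=\iota(x)1_\alpha,$$
for the vertices $v$ and the edges $\alpha$ of the hypergraph. Then
$$C^{-1}\le\|z_v\|\le C,\qquad\|J_\alpha p-z_{\alpha(p)}\|\le1/K.$$
Let $Z(n,L)$ be the span of the $z_v$ and of the ranges of the $J_\alpha$. It is finite-dimensional, and $h_{Z(n,L)}\le C\omega^2$.

Given $\gamma$, divide $[0,CL]$ into $K$ equal intervals, and color $v$ by the interval containing $\gamma(z_v)$. Let $\alpha$ be a monochromatic hyperedge. Since $\gamma$ is $L$-Lipschitz, the numbers $\gamma(J_\alpha p)$, $p\in P$, differ by at most $(C+2)L/K$. Each of them is at least $1/(CL)-L/K$. If $K$ was chosen large enough, then
$$\max_p\gamma(J_\alpha p)<\frac1{1-b}\min_p\gamma(J_\alpha p).$$
A suitable positive multiple $J$ of $J_\alpha$ therefore satisfies $\gamma(Jp_\sigma)<1<\gamma(Jp_i)/(1-b)$ for all $\sigma$ and $i$.

Put $\Phi(c)=J(1,c)$. The convex function $\gamma\circ\Phi$ is less than 1 on the cube and greater than 1 at $2e_i/(1-b)$. Since $2/(1-b)<3$, this proves (2.20). □

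The next lemma turns (2.20) into an almost exact simplex. Its first part is James's blocking argument [7]. We write $\Pi_k=\{\lambda\in\mathbb R^k:\sum\lambda_i=1\}$.

**Lemma 2.5.** *For every $k\ge2$ and $\eta>0$ there is $n\ge3$ with the following property. Suppose that $\gamma$ is a continuous sublinear function on a normed space $Z$, and that an affine map $\Phi:\mathbb R^n\to Z$ satisfies (2.20). Then there is an injective affine map $\Psi:\Pi_k\to Z$ such that*
$$\min_i\lambda_i>0\ \Longrightarrow\ \gamma(\Psi\lambda)<1,\qquad\gamma(\Psi\lambda)\le1\ \Longrightarrow\ \min_i\lambda_i\ge-\eta.\tag{2.21}$$

*Proof.* Put $\theta=\min(\eta,1/k)/4$ and $n=k^l$, where $(1-\theta)^l<1/3$. Let $\phi$ be the Minkowski functional of $\{c:\gamma(\Phi(c))\le1\}$. Then $\phi(c)\le\|c\|_\infty$ and $\phi(e_i)\ge1/3$. By convexity, $\phi(c)<1$ implies $\gamma(\Phi(c))<1$.

Divide the $n$ indices into $k$ equal blocks, and continue dividing each block until singletons are reached. For a block $B$, let $v(B)\in[1/3,1]$ be the maximum of $\phi$ on the vectors supported in $B$ with $\|c\|_\infty\le1$. There is a block $B$ whose $k$ immediate sub-blocks all have value at least $(1-\theta)v(B)$. Otherwise a descent through the $l$ levels would reach a value below $1/3$.

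Take a maximizing vector for each of these sub-blocks and divide it by $v(B)$. The resulting vectors $u_1,\dots,u_k$ satisfy
$$\phi\Big(\sum_jt_ju_j\Big)\le\|t\|_\infty,\qquad\phi(u_i)\ge1-\theta.$$
By the Hahn–Banach theorem, choose linear functionals $\ell_i\le\phi$ with $\ell_i(u_i)=\phi(u_i)$. Then $\sum_j|\ell_i(u_j)|\le1$, and so
$$\Big|\ell_i\Big(\sum_jt_ju_j\Big)-t_i\Big|\le2\theta\|t\|_\infty.$$

Define $\Psi\lambda=\Phi(\sum t_ju_j)$, where $t_j=1-\lambda_j$. If all $\lambda_j>0$, then $\|t\|_\infty<1$, which gives the first implication. Suppose now that $\gamma(\Psi\lambda)\le1$, and put $\xi=\max(0,-\lambda_1,\dots,-\lambda_k)$. We have $\|t\|_\infty\le1+k\xi$ and $t_i\le1+2\theta\|t\|_\infty$ for all $i$. Hence $\xi\le2\theta(1+k\xi)$, and so $\xi\le4\theta\le\eta$.

Finally, the set $\{\lambda\in\Pi_k:\gamma(\Psi\lambda)\le1\}$ is nonempty and bounded. It contains no line, so $\Psi$ is injective. □

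We can now prove the main result.

**Theorem 2.6.** *For every growth function $\omega$ there is a superreflexive space $X$, which is an $\ell^2$-sum of a sequence of finite-dimensional spaces, with the following properties.*

(i) *Every $k$-dimensional subspace of $X$ is within Banach–Mazur distance $C\omega(k)$ of Euclidean space.*

(ii) *Let $\mathcal B\subset X$ be closed, bounded and convex, with nonempty interior. Let $\mathcal K\subset\mathbb R^l$ be compact and convex, with $0$ in its interior, and let $\eta>0$. Then there is an injective affine map $T:\mathbb R^l\to X$ such that $T(0)$ is an interior point of $\mathcal B$ and*
$$\mathcal K\subset T^{-1}(\mathcal B)\subset(1+\eta)\mathcal K.$$

*Proof.* Define a growth function $\omega_0$ by
$$\omega_0(N)^2=\min\big\{\omega(\lfloor\sqrt N\rfloor),\ \sqrt{1+\log N}\big\}.$$
Let $X$ be the $\ell^2$-sum of the spaces $Z(n,L)$ constructed for $\omega_0$, over all integers $n\ge3$ and $L\ge1$. Then $h_X\le C\omega_0^2$. Lemma 2.1 gives (i) and superreflexivity.

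For (ii), translate $\mathcal B$ so that $0$ is an interior point. Its Minkowski functional $\gamma$ satisfies (2.19) on $X$ for some integer $L$. By Theorem 2.4 and Lemma 2.5, for every $k\ge2$ and $\eta'>0$ there is an injective affine map $\Psi:\Pi_k\to X$ satisfying (2.21) with $\eta'$ in place of $\eta$.

By approximation, it suffices to treat a polytope $\mathcal K=\{x:f_i(x)\le1,\ 1\le i\le k\}$, with $f_i$ linear. Since $\mathcal K$ is bounded, the $f_i$ span the dual space, and there are $w_i>0$ with $\sum w_i=1$ and $\sum w_if_i=0$. The affine map
$$\lambda(x)=\big(w_i(1-f_i(x)):1\le i\le k\big)$$
is injective and takes values in $\Pi_k$. Take $\eta'=\eta\min_iw_i$ and $T=\Psi\circ\lambda$. The first implication in (2.21) and continuity give $\gamma(T(0))<1$ and $T(\mathcal K)\subset\mathcal B$. The second shows that $T(x)\in\mathcal B$ implies $f_i(x)\le1+\eta$ for all $i$. □

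By Enflo's theorem [3], $X$ has an equivalent uniformly convex norm. Property (ii) does not depend on the choice of an equivalent norm. On the other hand, (i) cannot be improved to a bound independent of $k$. By Theorem (LP), such a bound would give $X$ an equivalent Hilbert norm, and the affine sections of a Hilbert ball are ellipsoids.

## 3. Hypercircle inequality for exact and partially-corrupted data

In this section we return to (1.1). We begin by recording why sets resembling a simplex have no good estimator independent of the functional.

**Lemma 3.1.** *Let $\mathcal H$ be a nonempty bounded convex subset of a Banach space. Suppose that continuous affine functions $\lambda_1,\dots,\lambda_k$ satisfy $\sum\lambda_i=1$ and $\lambda_i\ge-\theta$ on $\mathcal H$, where $\theta\ge0$, and that $\sup_{\mathcal H}\lambda_i\ge1$ for every $i$. Then*
$$\kappa(\mathcal H)\ge\frac{2(1-1/k)}{1+k\theta}.$$

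*Proof.* If (1.1) holds, then it also holds for continuous affine functions. Applying it to $\sum\lambda_i$ gives $\sum\lambda_i(\hat x)=1$. Thus $\lambda_i(\hat x)\le1/k$ for some $i$, and the worst error for this function is at least $1-1/k$. Its uncertainty interval lies in $[-\theta,1+(k-1)\theta]$, so the half-length of the interval is at most $(1+k\theta)/2$. □

**Theorem 3.2.** *Let $X$ be a space constructed in Theorem 2.6, with any equivalent norm. For every $\eta>0$ there are a nonzero $f\in X^*$ and $d\in\mathbb R$ such that the hypercircle*
$$\mathcal H(d)=\{x:\|x\|\le1,\ f(x)=d\}$$
*is nonempty and $\kappa(\mathcal H(d))>2-\eta$. In particular, no equivalent norm on $X$ satisfies a nontrivial hypercircle inequality.*

*Proof.* We may assume that $\eta<1$. Choose $k$ and $\theta>0$ so that the bound in Lemma 3.1 exceeds $2-\eta$. Let $\mathcal B$ be the unit ball, and take $\Psi:\Pi_k\to X$ satisfying (2.21) with $\theta$ in place of $\eta$. Regard the coordinates $\lambda_i$ as affine functions on $\mathcal A=\Psi(\Pi_k)$.

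The affine space $\mathcal A$ meets the interior of $\mathcal B$, and $\lambda_i+\theta\ge0$ on $\mathcal A\cap\mathcal B$. By the Hahn–Banach theorem, each $\lambda_i$ has a continuous affine extension to $X$ with $\lambda_i\ge-\theta$ on $\mathcal B$. The set
$$\mathcal H=\Big\{x\in\mathcal B:\sum_i\lambda_i(x)=1\Big\}$$
contains the images of the vertices of the standard simplex. Lemma 3.1 gives $\kappa(\mathcal H)>2-\eta$.

The linear part $f$ of $\sum\lambda_i$ is nonzero, since otherwise $\mathcal H=\mathcal B$ and $\kappa(\mathcal H)=1$. Thus $\mathcal H$ is a hypercircle of the required form. □

The following elementary example shows how differently the classical spaces behave.

**Example.** Let $X=L^p$, where $1<p<\infty$. For real $u,h$, the quantity
$$\mathcal D(u,h)=|u+h|^p-|u|^p-p|u|^{p-1}\operatorname{sgn}(u)\,h$$
is comparable to $h^2(|u|+|h|)^{p-2}$, with constants depending only on $p$. Hence $\mathcal D(u,-h)\le s\mathcal D(u,h)$ for some $s=s(p)\ge1$. Convexity then gives $\mathcal D(u,-h/s)\le\mathcal D(u,h)$.

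Let $x(d)$ be the element of least norm in a hypercircle, and let $x(d)+h$ be another element. The linear term in $\mathcal D(x(d),h)$ has integral zero, so $x(d)-h/s$ also belongs to the hypercircle. Therefore the distances from $f(x(d))$ to the two ends of any uncertainty interval are within a factor $s$ of each other. Thus (1.1) holds with $\hat x=x(d)$ and $\kappa=2s/(1+s)<2$.

We end with the setting of [11], in which the unknown lies in a Hilbert space and only the norm of the data error is non-Euclidean.

**Theorem 3.3.** *Let $\omega$ be a growth function, $L\ge1$ and $\eta>0$. There are $n$ and a norm $|\cdot|$ on $\mathbb R^n$, all of whose $k$-dimensional subspaces are within distance $C\omega(k)$ of Euclidean space, with the following property. Let $m\ge0$, and let $|||\cdot|||$ be any norm satisfying*
$$L^{-1}|e|\le|||e|||\le L|e|\qquad(e\in\mathbb R^n).$$
*Then there are a Hilbert space, $m+n$ linearly independent vectors in it, and data $d$, with $m$ exact entries and error at most $1$ in $|||\cdot|||$ on the other $n$ entries, for which the partial hyperellipse is nonempty and*
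$$\kappa\big(\mathcal H(d|\mathbb E)\big)>2-\eta.$$

*Proof.* Choose $k$ and $\theta>0$ with $2(1-1/k)/(1+2k\theta)>2-\eta$. Let $n_0$ be the integer supplied by Lemma 2.5 for $k$ and $\theta$. Take as $(\mathbb R^n,|\cdot|)$ the space $Z(n_0,L)$ constructed for the function $\omega_0$ in the proof of Theorem 2.6. The assertion about its subspaces follows from Lemma 2.1.

Let $\mathcal B$ be the unit ball of $|||\cdot|||$. Theorem 2.4 and Lemma 2.5 give an affine space $\mathcal A=z_0+V$, with affine coordinates $\lambda_i$ summing to 1, such that $\mathcal A\cap\mathcal B$ contains the standard simplex in these coordinates and lies in $\{\min_i\lambda_i\ge-\theta\}$.

Let $P_V$ be the Euclidean projection onto $V$. For $t>0$, let $H$ be $\mathbb R^n$ with the Hilbert norm
$$\|x\|_t^2=t^2\|P_Vx\|_2^2+t^{-2}\|x-P_Vx\|_2^2.$$
Let $x_1,\dots,x_n$ represent the coordinate functionals in $H$, so that $Q$ is the identity map. With $d=-z_0$ and $\varepsilon=1$, the hyperellipse is
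$$\mathcal H_t=\{x:\|x\|_t\le1,\ z_0+x\in\mathcal B\}.$$
For small $t$ it contains $(\mathcal A\cap\mathcal B)-z_0$. The sets $\mathcal H_t$ lie in a fixed compact set, and every limit point of elements of $\mathcal H_t$, as $t\to0$, belongs to $(\mathcal A\cap\mathcal B)-z_0$. Hence, for small $t$, the affine functions $x\mapsto\lambda_i(z_0+P_Vx)$ satisfy the hypotheses of Lemma 3.1 on $\mathcal H_t$, with $2\theta$ in place of $\theta$. This proves the theorem for $m=0$.

For $m>0$, adjoin $m$ orthonormal vectors orthogonal to $H$, and prescribe the exact value zero for each of them. The partial hyperellipse is again $\mathcal H_t$, and the same argument applies. □

## 4. Conclusion

The midpoint algorithm is optimal for each linear functional separately, and any function consistent with the data is optimal within the factor 2 for all functionals together. We have shown that there are superreflexive spaces, with Euclidean distances growing as slowly as desired, in which no equivalent norm improves this worst-case factor. The same obstruction occurs for partially-corrupted data in a Hilbert space when the error norm may be replaced by any norm within a prescribed factor of it. Its source is geometric: in the spaces of Theorem 2.6, every finite-dimensional convex shape appears approximately as a section of every equivalent unit ball.

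The dimensions in the construction are very large, and we have not tried to optimize them. We also have not characterized the spaces that do admit an equivalent norm with a nontrivial hypercircle inequality.
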